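\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\x{{\mathbf{x}}}
\def\X{{\mathbf{X}}}
\def\ba{{\mathbf{a}}}
\def\bPsi{{\boldsymbol{\Psi}}}
\def\E{{\mathbb{E}}}
\def\R{{\mathbb{R}}}
\def\cM{{\mathcal{M}}}
\def\cN{{\mathcal{N}}}
\def\cT{{\mathcal{T}}}
\def\cL{{\mathcal{L}}}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}
\title{Fast Generalization Bounds and Metric Entropy for Kolmogorov--Arnold Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Zhou bounded the generalization error of Kolmogorov--Arnold Networks (KANs) in terms of the $l_1$ norms and Lipschitz constants of the layers. Their bound rests on a metric entropy estimate of order $\epsilon^{-2}$. We show that the true order is $\epsilon^{-1}\log(1/\epsilon)$ at every depth. Our estimate allows arbitrary Lipschitz activation functions on the edges and does not depend on the hidden widths, the input dimension or any basis. For $L$ layers of normalized $l_1$ norm $b$, it also lowers the complexity factor from $L^3b^2$ to $(Lb)^{3/2}$. As a consequence, for every bounded Lipschitz loss, a KAN that fits $n$ observations has risk of order $1/n$ up to logarithms, where the earlier bound gives $1/\sqrt n$. For unbounded losses we determine the optimal exponent of $n$ under every choice of moment conditions, including those for which the earlier bound does not converge. Lower bounds show that the powers of both $L$ and $b$ are optimal for vector-valued networks, and that the fast rate fails if the univariate edges are replaced by multivariate basis functions.
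\end{abstract}

\section{Introduction}
By the Kolmogorov--Arnold representation theorem, sums and continuous functions of one variable suffice to build every continuous function on a cube. The Kolmogorov--Arnold Networks (KANs) of \citet{liu2024} turn this fact into a trainable architecture of any depth. A KAN is a composition $f=\bPsi_L\circ\cdots\circ\bPsi_1$ of layers $\bPsi_l:\R^{d_{l-1}}\to\R^{d_l}$ of the form
\begin{equation}\label{eq-layer}
\bPsi_l(\x)=\Big(\sum_{k=1}^{d_{l-1}}\psi_{l,1,k}(x_k),\dots,\sum_{k=1}^{d_{l-1}}\psi_{l,d_l,k}(x_k)\Big)^\top ,
\end{equation}
in which every edge carries a learned activation function $\psi_{l,i,k}:\R\to\R$.

\citet{zz} gave norm-based generalization bounds for these networks. They expand each layer in a basis, cover it by Maurey's sparsification lemma, and obtain a metric entropy of order $\epsilon^{-2}$. Their main result (Theorem 3 there) converts this into a risk bound for unbounded Lipschitz losses, with a rate no faster than $n^{-1/2}$. They ask how tight the bound is, and whether its condition on the Lipschitz constants of the basis functions can be relaxed.

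That analysis makes no use of the fact that each edge in (\ref{eq-layer}) sees a single variable. We show that this fact changes the answer. Up to a logarithm, the entropy of a norm-constrained KAN of any width grows in $1/\epsilon$ like that of one univariate Lipschitz function.

\subsection{Contributions}
\begin{itemize}
\item Theorem \ref{thm-cover} and Corollary \ref{cor-cover} bound the entropy by $(\kappa/\epsilon)\log(\kappa/\epsilon)$. For a fixed output dimension, $\kappa$ is at most of order $S^{3/2}$, where $S$ is the total normalized $l_1$ norm. No basis is needed, and the input and hidden dimensions do not appear.

\item Theorems \ref{thm-bounded} and \ref{thm-main} are the generalization bounds. Compared with Theorems 2 and 3 of \citet{zz}, they (i) give a rate close to $1/n$ for bounded losses when the training loss is small; (ii) have a sample complexity linear, instead of quadratic, in the product of the Lipschitz constants; (iii) have smaller powers of the depth and of the $l_1$ norms; (iv) have a strictly better exponent of $n$ under all finite moment conditions; and (v) depend only logarithmically on the failure probability.

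\item Section \ref{sec-lower} proves matching lower bounds for the dependence on $\epsilon$, for the factor $\kappa$ (with vector-valued outputs, up to logarithms), and for the exponents of $n$.
\end{itemize}
The class of \citet{zz} also admits layers built from multivariate basis functions, which are not of the form (\ref{eq-layer}). Proposition \ref{prop-multi} shows that the fast rate is false for such layers. Remark \ref{rem-multi} records the part of our improvement that still applies to them.

\subsection{Related works}
The layerwise covering argument of \citet{zz} follows \citet{bft}. For KANs, \citet{li2025} derive bounds in terms of a Lipschitz complexity, \citet{kratsios} study the sample complexity of residual architectures, and \citet{wang2026} analyze gradient descent on two layers. Univariate rates for least squares over compositions of additive functions were obtained by \citet{hm} and, for two-layer spline KANs, by \citet{lcl}. In those two works the number of units and the input dimension are fixed and enter the constants. Rates that improve with the training loss are known for smooth losses \citep{sst}, but they do not hold for Lipschitz losses over general classes.

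Our covering argument uses several earlier ideas. Measuring complexity by the length of an unbiased random description is due to \citet{dg19}. To keep a description unbiased through a nonlinearity, we sample one term of a telescoping series. This is the estimator of \citet{rg}, and \citet{dg24} used the same device for two-layer perceptrons. \citet{shamir} compresses deep perceptrons layer by layer, with unbiased estimates that are guided by the next layer and whose variances add up. He obtains a width-free entropy of order $\epsilon^{-4}$ under Frobenius and operator norm constraints. For a single node with linear edges, the order $\epsilon^{-1}$ is familiar from the entropy of diagonal operators \citep{carl}. Our contribution is to preserve the order $\epsilon^{-1}$ through any number of arbitrarily wide layers with learned nonlinearities, without losing a constant factor per layer. In the lower bound, a Lipschitz function reads labels from well-separated outputs, as in \citet{dg24} and \citet{ms}.

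Section \ref{sec-upper} states the upper bounds and Section \ref{sec-lower} the lower bounds. Section \ref{sec-discuss} lists what remains open. The appendix compares the rates with the earlier ones and gives the proofs.

\section{Statistical Analysis}
Let $(\x_i,y_i)$, $1\le i\le n$, be independent copies of $(\x,y)$, where $\x\in\R^{d_0}$ and $y$ lies in any measurable space. For a nonnegative loss $\cL$ and a class $\cM$ of KANs with widths $d_0,\dots,d_L$, put
\[
\ell_f(\x,y)=\cL(f(\x),y),\qquad R(f)=\E\,\ell_f(\x,y),\qquad R_n(f)=\frac1n\sum_{i=1}^n\ell_f(\x_i,y_i).
\]
We bound $R(f)$ in terms of $R_n(f)$ simultaneously for all $f\in\cM$, so the results apply to any training algorithm. In the risk bounds we take $n\ge2$.

\subsection{Notation and definitions}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\Lip$ for the corresponding Lipschitz constant. The covering number $\cN(\mathcal U,\epsilon)$ is the least number of closed $\epsilon$-balls, with arbitrary centers, that cover $\mathcal U$. A third argument indicates a different norm. Requiring the centers to lie in $\mathcal U$ costs at most a factor of two in the radius. Univariate functions act on vectors entrywise. Layers act on the rows of $\X=[\x_1,\dots,\x_n]^\top$, and $\cM(\X)=\{f(\X):f\in\cM\}$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

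\subsection{Risk analysis: Lipschitz activation functions}\label{sec-upper}
We begin with a single node. For a finite list $\ba=(a_1,\dots,a_d)$ of vectors in $\R^n$, let $\|\ba\|^2=\sum_k\|a_k\|^2$ and
\[
\cT(\ba)=\Big\{\sum_{k=1}^d\psi_k(a_k):\ \psi_k(0)=0,\ \sum_{k=1}^d\Lip(\psi_k)\le1\Big\}.
\]

\begin{proposition}\label{prop-node}
For all $\epsilon>0$, $\ \log\cN(\cT(\ba),\epsilon)\le C\log(2n)\|\ba\|/\epsilon$.
\end{proposition}

This estimate cannot simply be applied layer by layer. The output of a wide layer can fill an $l_1$ ball, whose entropy is at least of order $\epsilon^{-2}$. We therefore never cover a hidden layer. We describe it only well enough to estimate the next layer without bias.

\begin{assumption}\label{as-net}
Every $f\in\cM$ satisfies $\|f(\mathbf 0)\|\le C_0$ and has layers (\ref{eq-layer}) with
\[
\Lip(\bPsi_l)\le\rho_l,\qquad \sum_{i,k}\Lip(\psi_{l,i,k})\le V_l,\qquad 1\le l\le L .
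\]
\end{assumption}

The second condition implies $\Lip(\bPsi_l)\le V_l$, so we may and do assume $0<\rho_l\le V_l$.

\begin{remark}
Suppose the edges of layer $l$ are expanded in $c_l$-Lipschitz basis functions with coefficients of total $l_1$ norm at most $B_l$, and $\|\bPsi_l(\mathbf 0)\|\le C_l$, as in Assumption 2 of \citet{zz}. Then Assumption \ref{as-net} holds with $V_l=B_lc_l$ and $C_0=\sum_lC_l\prod_{j>l}\rho_j$. Our condition involves only the activation functions themselves. Rewriting a spline on a finer grid can increase $B_lc_l$ without limit, but it leaves $V_l$ unchanged.
\end{remark}

Define $b_l=V_l/\rho_l\ge1$, $S=\sum_lb_l$, $\Lambda=\prod_l\rho_l$ and
\[
\kappa_0=\Big(\sum_{l=1}^{L-1}b_l^{2/3}b_{l+1}^{1/3}\Big)^{3/2},\qquad
\kappa=\kappa_0+b_L\sqrt{d_L}+d_L\mathbf 1\{C_0>0\}.
\]
By the arithmetic--geometric mean inequality, $\kappa_0\le S^{3/2}$. Hence $\kappa\le3S^{3/2}$ whenever $d_L\le S$, and in particular for scalar outputs.

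\begin{theorem}\label{thm-cover}
Under Assumption \ref{as-net}, for every $\X\in\R^{n\times d_0}$ and $\epsilon>0$,
\begin{equation}\label{eq-cover}
\log\cN(\cM(\X),\epsilon)\le C\kappa\log(2n)\,\frac{\Lambda\|\X\|+C_0\sqrt n}{\epsilon}.
\end{equation}
If $C_0=0$ and $t=\Lambda\|\X\|/\epsilon>0$, then more precisely
\begin{equation}\label{eq-cover2}
\log\cN(\cM(\X),\epsilon)\le C\log(2n)\Big\{\kappa_0t+(b_Lt)^2\log\Big(1+\frac{\sqrt{d_L}}{b_Lt}\Big)\Big\}.
\end{equation}
\end{theorem}

For bounded inputs the sample size can be eliminated.

\begin{corollary}\label{cor-cover}
Let $Q$ be any distribution on $\{\|\x\|\le r\}$ and let $t=(r\Lambda+C_0)/\epsilon$. Under Assumption \ref{as-net},
\[
\log\cN(\cM,\epsilon,L_2(Q))\le C\kappa t\log(e+\kappa t).
\]
\end{corollary}

We turn to the risk. Below, $\|\cdot\|_{L_s}$ is the $L_s$ norm of a random variable, and $1/\infty=0$.

\begin{assumption}\label{as-loss}
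There are functions $G$ and $B$ of $(\x,y)$ such that, for all $f,f'\in\cM$,
\[
0\le\ell_f\le G,\qquad|\ell_f-\ell_{f'}|\le B\,\|f(\x)-f'(\x)\| .
\]
Moreover, $\|G\|_{L_s}\le M$, $\|B\|_{L_{s'}}\le\beta$ and $\big\|\|\x\|\big\|_{L_{s''}}\le r$ for some $s\in(1,\infty]$, $s',s''\in(0,\infty]$ and $M,\beta,r>0$.
\end{assumption}

The conditions on $G$ and $B$ are those of Assumption 4 in \citet{zz}. Their condition $\|\X\|\le D$, imposed almost surely, is the case $s''=\infty$, $r=D/\sqrt n$. Given a failure probability $\eta\in(0,1)$, set
\[
\zeta=1+\frac{\kappa\beta(r\Lambda+C_0)}{M},\qquad u=\log\frac2\eta .
\]

\begin{theorem}\label{thm-bounded}
Under Assumptions \ref{as-net} and \ref{as-loss} with $s=s'=s''=\infty$, with probability at least $1-\eta$, every $f\in\cM$ satisfies
\[
\sqrt{R(f)}\le\sqrt{R_n(f)}+C\sqrt{\frac{M\{\zeta\log^4(2n)+u\}}{n}} .
\]
\end{theorem}

In particular, $R(f)\le2R_n(f)+CM\{\zeta\log^4(2n)+u\}/n$. The loss need not be smooth or convex, so this covers the ramp, hinge, absolute and pinball losses on bounded data. For the unbounded case, which is our main result, let
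\[
\mu=1-\frac1s,\qquad\nu=\frac1{s'}+\frac1{s''},\qquad\theta=\frac{\mu}{\mu+\nu}.
\]

\begin{theorem}\label{thm-main}
Under Assumptions \ref{as-net} and \ref{as-loss}, each of the following holds with probability at least $1-\eta$, simultaneously for all $f\in\cM$.
\begin{itemize}
\item[(i)] With a constant $C_{\mu,\nu}$ depending only on $\mu$ and $\nu$,
\[
R(f)\le R_n(f)+C_{\mu,\nu}M\Big\{\mathcal E_n+\Big(\frac un\Big)^{\min(1/2,\mu)}\Big\},\quad
\mathcal E_n=\begin{cases}\sqrt{\zeta\log(e\zeta)/n},&\theta>1/2,\\ (\zeta/n)^\theta\log^{3/2}(2n),&\theta\le1/2.\end{cases}
\]
\item[(ii)] With an absolute constant $C$,
\[
\sqrt{R(f)}\le\sqrt{R_n(f)}+C\sqrt{\Delta_n},\qquad
\Delta_n=M\Big\{\Big(\frac{\zeta\log^4(2n)}n\Big)^\theta+\Big(\frac un\Big)^\mu\Big\}.
\]
\end{itemize}
\end{theorem}

For example, take bounded inputs and $s=s'=4$. Up to logarithms, Theorem 3 of \citet{zz} gives the rate $n^{-1/4}$. Theorem \ref{thm-main} gives $n^{-1/2}$ in general and $n^{-3/4}$ at zero training loss. For $s'\le2$ the earlier bound does not tend to zero, while ours does for every $s'>0$. Section \ref{sec-compare} has the full comparison.

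\begin{corollary}\label{cor-excess}
Under Assumptions \ref{as-net} and \ref{as-loss}, fix $f^*\in\cM$ and let $\widehat f\in\cM$ satisfy $R_n(\widehat f)\le R_n(f^*)$. Put $\Delta_n'=\Delta_n+M(2/\eta)^{1/s}un^{-\mu}$. With probability at least $1-2\eta$,
\[
R(\widehat f)-R(f^*)\le C\big\{\sqrt{R(f^*)\Delta'_n}+\Delta'_n\big\}.
\]
If $s\ge2$, then also $R(\widehat f)-R(f^*)\le C_{\mu,\nu}M\{\mathcal E_n+(n\eta)^{-1/2}\}$ with probability at least $1-2\eta$.
\end{corollary}

\subsection{Risk analysis: lower bounds}\label{sec-lower}
In the first three results, $\cM$ consists of all networks satisfying Assumption \ref{as-net} with $C_0=0$ and the stated parameters. The first shows that the logarithm in Corollary \ref{cor-cover} is needed.

\begin{proposition}\label{prop-log}
Let $\rho_l=V_l=d_l=1$ for $1\le l\le L$, and let $d_0=d=4^J$ for an integer $J\ge1$. There is a distribution $Q$ on the unit sphere with $\log\cN(\cM,1/(6d),L_2(Q))\ge dJ/8$.
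\end{proposition}

The next result concerns the depth and the $l_1$ norms together.

\begin{theorem}\label{thm-lower}
Let $L\ge1$ and $b\ge CL^2$, and let $N\ge L^4b^{3/2}$ be an integer. Take $\rho_l=1$, $V_l=b$ and $d_L=\lfloor b/5\rfloor$, so that $\kappa\asymp(Lb)^{3/2}$. Put $\gamma=c\kappa/(N\sqrt{\log N})$. For suitable widths $d_0,\dots,d_{L-1}\le b$ and a distribution $Q$ on the unit ball,
\[
\log\cN(\cM,\gamma/4,L_2(Q))\ge cN .
\]
Moreover, in each case below there are a distribution with $\x\sim Q$ and a $1$-Lipschitz loss with values in $[0,\gamma]$ such that:
\begin{itemize}
\item[(i)] if $n\le N/2$, then with probability at least $1/2$ some $f\in\cM$ has $R_n(f)=0$ and $R(f)\ge\gamma/2$;
\item[(ii)] if $n\ge N$, then with probability at least $1/32$ some $f\in\cM$ has $R(f)=\gamma/2$ and $R(f)-R_n(f)\ge(\gamma/8)\sqrt{N/n}$.
\end{itemize}
\end{theorem}

Up to logarithms, (i) with $N=2n$ is a gap of $\kappa/n$, and (ii) is a gap of $\sqrt{\kappa R(f)/n}$. Both match Theorem \ref{thm-bounded}. The exponents in Theorem \ref{thm-main} are attained already by a single edge.

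\begin{proposition}\label{prop-tail}
Let $L=d_0=d_1=\rho_1=V_1=1$. For all $s,s',s''$ and $n\ge2$, there are a distribution and a loss satisfying Assumption \ref{as-loss} with $M=\beta=r=1$ such that, with probability at least $1/4$, some $f\in\cM$ has $R_n(f)=0$ and $R(f)\ge n^{-\min(\theta,\mu)}/24$.
\end{proposition}

So the exponent $\min(\theta,\mu)$ in Theorem \ref{thm-main}(ii) is optimal. A single Bernoulli loss has fluctuations of order $n^{-1/2}$, so the exponent $\min(1/2,\theta,\mu)$ in Theorem \ref{thm-main}(i) is optimal as well. Finally, the form (\ref{eq-layer}) cannot be dropped.

\begin{proposition}\label{prop-multi}
For each $n$ there are $p<4n$ multivariate $1$-Lipschitz functions $g_k$ with $g_k(\mathbf 0)=0$, and a distribution with $\|\x\|=1$, with the following property. Under the absolute loss, almost surely some $f=\sum_kw_kg_k$ with $\sum_k|w_k|\le1$ has $R_n(f)=0$ and $R(f)\ge1/(6\sqrt n)$.
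\end{proposition}

\section{Discussions}\label{sec-discuss}
Univariate edges make a norm-constrained KAN a much smaller class than Maurey's lemma suggests, and this leads to faster rates. Several questions remain. (i) Theorem \ref{thm-lower} uses vector-valued outputs, $b\ge CL^2$ and small risks. We do not know the best complexity factor for scalar outputs, for very deep networks with small norms, or for risks of constant order. (ii) We do not claim that the power of the logarithm in Theorem \ref{thm-bounded} is optimal. (iii) Our risk bounds depend polynomially on the output dimension $d_L$. For very wide outputs, the constant in the slow rate of \citet{zz} can therefore be the smaller one. (iv) It would be useful to know how much smoother activation functions lower the entropy when the width is unrestricted.

\appendix
\section{Appendix}

\subsection{Comparison with earlier bounds}\label{sec-compare}
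Take $C_0=0$, $V_l=B_lc_l$, $s''=\infty$ and $r=\beta=M=1$. At a fixed confidence level, Theorem 3 of \citet{zz} bounds $R(f)-R_n(f)$ by a quantity of order
\[
\Lambda\Big(\sum_lb_l^{2/3}\Big)^{3/2}\sqrt{\log(2\tilde d\tilde p)}\;\frac{\log n}{n^{1/2-1/s'}}+\frac1{n^{\mu/2}},
\]
where $\tilde d$ is the largest width and $\tilde p$ the largest number of basis functions. Their formula has $B_lc_l$ in place of $b_l$. The replacement can only lower it when $\rho_l\ge1$. For $b_l=b$, $d_L\le Lb$ and $\Lambda\ge1$, and with logarithms omitted, the results compare as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
 & \citet{zz} & This paper\\
\hline
Entropy at radius $\epsilon\sqrt n$ & $L^3b^2\Lambda^2/\epsilon^2$ & $(Lb)^{3/2}\Lambda/\epsilon$\\
Gap, bounded case & $L^{3/2}b\Lambda/\sqrt n$ & $(Lb)^{3/4}\sqrt{\Lambda/n}$\\
Risk when $R_n(f)=0$, bounded case & $L^{3/2}b\Lambda/\sqrt n$ & $(Lb)^{3/2}\Lambda/n$\\
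Exponent of $1/n$ under moments & $\min(\frac12-\frac1{s'},\frac\mu2)$ & $\min(\frac12,\theta,\mu)$\\
The same when $R_n(f)=0$ & $\min(\frac12-\frac1{s'},\frac\mu2)$ & $\min(\theta,\mu)$\\
\hline
\end{tabular}
\end{center}
Our exponent is strictly larger for every finite $s'$. Indeed, theirs is positive only when $s'>2$, and in that case $\theta>2\mu/3$.

\subsection{Auxiliary lemmas}
We use the following standard facts.
\begin{itemize}
\item[(F1)] A subset of $\{\pm1\}^m$ of density $a$ contains at least $ae^{m/8}$ points at pairwise Hamming distance greater than $m/4$. This follows by greedy selection and Hoeffding's inequality.

\item[(F2)] \citep{kt} For $0<\epsilon\le1$, the $1$-Lipschitz functions on $[-a,a]$ that vanish at $0$ have a sup-norm $\epsilon a$-cover of size at most $e^{C/\epsilon}$.

\item[(F3)] \citep[Theorem 12.8]{ab} A set $\mathcal V\subset[0,M]^m$ $\gamma$-shatters a set $I$ of coordinates if there are levels $t_i$ such that, for every $\sigma\in\{\pm1\}^I$, some $v\in\mathcal V$ has $\sigma_i(v_i-t_i)\ge\gamma$ on $I$. Let $0<\delta\le M$, and let $k$ be the largest size of a $(\delta/4)$-shattered set. If $k\ge1$, then
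\[
\cN(\mathcal V,\delta,\|\cdot\|_\infty)\le2(4mM^2/\delta^2)^{k\log_2(4eMm/(k\delta))}.
\]
If $k=0$, one ball suffices.

\item[(F4)] (Dudley's inequality; see \citealp[Section 8.1]{versh}.) For $\mathcal V\subset[0,M]^m$ and independent uniform signs $\sigma_i$,
\[
\E\sup_{v\in\mathcal V}\sum_i\sigma_iv_i\le C\sqrt m\int_0^M\sqrt{\log\cN(\mathcal V,\delta\sqrt m)}\,d\delta .
\]

\item[(F5)] \citep{bousquet} Write $P$ and $P_n$ for the true and empirical means. Let $Z=\sup_g(P-P_n)g$ over a class of $[0,M]$-valued functions with variances at most $v$. With probability at least $1-e^{-u}$, $\ Z\le2\E Z+\sqrt{2vu/n}+4Mu/(3n)$.

\item[(F6)] \citep[Theorem 4.4.5]{versh} A $w\times d$ matrix with independent centered $1$-sub-Gaussian entries has operator norm at most $C(\sqrt w+\sqrt d+t)$ with probability at least $1-2e^{-t^2}$.
\end{itemize}
Suprema over $\cM$ are measurable, because $\cM$ is separable for locally uniform convergence.

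\begin{lemma}\label{lem-pack}
Let $\mathcal V$ be a random set of at most $e^H$ points. If each fixed point of $\mathcal U$ lies within $\epsilon/2$ of $\mathcal V$ with probability at least $1/2$, then $\cN(\mathcal U,\epsilon)\le2e^H$.
\end{lemma}
\begin{proof}
Take a finite subset of $\mathcal U$ with pairwise distances greater than $\epsilon$. For some realization, at least half of its points are within $\epsilon/2$ of $\mathcal V$, and no point of $\mathcal V$ serves two of them. So the subset has at most $2e^H$ points. A maximal such subset is an $\epsilon$-cover.
\end{proof}

For $A\ge1$, call $T\subset\R^n$ \emph{$A$-regular} if it is convex, contains $0$, lies in the unit ball, and satisfies $\log\cN(T,\epsilon)\le A/\epsilon$ for all $\epsilon>0$. For each such $T$ and each integer $m\ge0$, fix a $1$-cover $\mathcal C_m$ of $(m+1)T$ with
\[
0\in\mathcal C_m,\qquad|\mathcal C_m|\le e^{3Am}.
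\]
This is possible: take $\mathcal C_0=\{0\}$, and note that $e^{A(m+1)}+1\le e^{3Am}$ for $m\ge1$. Given $\lambda\ge0$, $h\in\lambda T$ and $\delta>0$, let $[h]_\delta$ be a point of $\delta\,\mathcal C_{\lfloor\lambda/\delta\rfloor}$ nearest to $h$. Since $h/\delta\in(\lfloor\lambda/\delta\rfloor+1)T$ and the cover contains $0$,
\begin{equation}\label{eq-round}
\|[h]_\delta-h\|\le\min(\delta,\|h\|)\le\min(\delta,\lambda),\qquad\|[h]_\delta\|\le2\|h\| .
\end{equation}

A \emph{level} is a random integer $J\ge1$ with $\Pr(J=j)=p_j=2\cdot3^{-j}$. Its weight is $w=1/p_J$. We have
\begin{equation}\label{eq-level}
\E\,2^J=4,\qquad\E\,w^{2/3}=\sum_jp_j^{1/3}\le C .
\end{equation}
Put $h^{(j)}=[h]_{2^{-j}\delta}$. The \emph{record} of $h$ with step $\delta$ is
\[
\big(m,\,h^{(0)},\,h^{(J-1)},\,h^{(J)}\big),\qquad m=\lfloor2^J\lambda/\delta\rfloor .
\]
For a Lipschitz map $F$ from $\R^n$ to a Euclidean space, define
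\[
\widehat F(h)=F(h^{(0)})+w\{F(h^{(J)})-F(h^{(J-1)})\}.
\]

\begin{lemma}\label{lem-unbiased}
We have $\E\widehat F(h)=F(h)$ and $\E\|\widehat F(h)-F(h)\|^2\le C\Lip(F)^2\delta^2\min(1,\lambda/\delta)^{1/3}$.
\end{lemma}
\begin{proof}
By (\ref{eq-round}), $\|h^{(j)}-h^{(j-1)}\|\le2\min(2^{1-j}\delta,\lambda)$ and $h^{(j)}\to h$. So the expectation is an absolutely convergent telescoping series with sum $F(h)$. The variance is at most the second moment of $\widehat F(h)-F(h^{(0)})$, which is at most
\[
2\Lip(F)^2\sum_{j\ge1}3^j\min(2^{1-j}\delta,\lambda)^2\le2\Lip(F)^2\min(\delta,\lambda)^{1/3}\sum_{j\ge1}3^j(2^{1-j}\delta)^{5/3}.
\]
The series converges because $2^{5/3}>3$.
\end{proof}

\begin{lemma}\label{lem-count}
Let $T_1,\dots,T_d$ be $A$-regular, let $\tau>0$ and $N\ge1$, and put $\omega_k=\max\{1,(k/N)^{1/6}\}$. Record $h_k\in\lambda_kT_k$ with step $\tau\omega_k$ and level $J_k$, and call $W=\sum_k\omega_km_k$ the cost of the list of records. Then $\E W\le4\sum_k\lambda_k/\tau$. Moreover, for fixed $J_1,\dots,J_d$,
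\[
\sum e^{-10AW}\le e^{CN},
\]
where the sum is over all lists of records that arise as the $\lambda_k$ and $h_k$ vary.
\end{lemma}
\begin{proof}
The first claim follows from (\ref{eq-level}). For $j\le J$ we have $\lfloor2^j\lambda/\delta\rfloor=\lfloor2^{j-J}m\rfloor\le m$. So $m$ determines the three covers used in a record, and at most $e^{9Am}$ records have first entry $m$. The sum is therefore at most
\[
\prod_k\sum_{m\ge0}e^{9Am-10A\omega_km}\le\prod_k(1-e^{-\omega_k})^{-1}\le\exp\Big(2\sum_ke^{-\omega_k}\Big).
\]
Finally, $\sum_ke^{-\omega_k}\le\int_0^\infty e^{-(x/N)^{1/6}}dx=720N$.
\end{proof}

The output layer is rounded deterministically. Let $\phi_d(x)=x^2\log(1+\sqrt d/x)$. Then $\phi_d(x)\le x\sqrt d$ for $x>0$. For $a,x\ge1$ we also have $\phi_d(ax)\le a^2\phi_d(x)$ and $\phi_d(x)\ge x\log2$.

\begin{lemma}\label{lem-last}
Let $T$ be $A$-regular and $0<\epsilon\le\lambda$. The matrices $(h_1,\dots,h_d)$ with $h_k\in\lambda_kT$ and $\sum_k\lambda_k\le\lambda$ have an $\epsilon$-cover of size at most $\exp\{CA\phi_d(\lambda/\epsilon)\}$.
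\end{lemma}
\begin{proof}
Put $x=\lambda/\epsilon$, $N=\min(x\sqrt d,x^2)$ and $\delta=\lambda/N$. Replace each $h_k$ by $[h_k]_\delta$. By (\ref{eq-round}), the squared error is at most $\min(d\delta^2,\lambda\delta)\le\epsilon^2$. The integers $\lfloor\lambda_k/\delta\rfloor$ sum to at most $N$, so there are at most $\{e(1+d/N)\}^N$ choices for them. Each choice allows at most $e^{3AN}$ matrices. If $x\ge\sqrt d$, then $d\le N=x\sqrt d\le\phi_d(x)/\log2$. Otherwise $N=x^2$ and $1+\log(1+d/N)\le C\log(1+\sqrt d/x)$. The claim follows in both cases.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Proposition \ref{prop-node}]
The set $\cT(\ba)$ is convex, contains $0$, and lies in the ball of radius $\|\ba\|$. Also $\cT(t\ba)=t\cT(\ba)$ for $t>0$. We may thus assume $\|\ba\|=1$, $\epsilon<1$, and $a_k\ne0$ for all $k$.

\smallskip\noindent\textbf{Step 1: one edge.} Let $a\in\R^n$ be a unit vector and $t_j=2^j/\sqrt n$. Split the coordinates into $I_0=\{i:|a(i)|\le t_0\}$ and $I_j=\{i:t_{j-1}<|a(i)|\le t_j\}$, $j\ge1$. At most $C\log(2n)$ of these sets are nonempty, and $\sum_j|I_j|t_j^2\le5$. On $I_j$, approximate $\psi$ within $\epsilon t_j/\sqrt5$ by (F2). This shows that $\cT(a)$ is $A$-regular with $A=C\log(2n)$.

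\smallskip\noindent\textbf{Step 2: the sum.} Order the norms $v_k=\|a_k\|$ decreasingly, so that $v_k\le k^{-1/2}$. A point of $\cT(\ba)$ has the form $\sum_kF_k(h_k)$, where $F_k(h)=v_kh$, $h_k\in\lambda_k\cT(a_k/v_k)$ and $\sum_k\lambda_k\le1$. Record the $h_k$ as in Lemma \ref{lem-count}, with $\tau=1/N$ and independent levels. By Lemma \ref{lem-unbiased}, the mean squared error of $\sum_k\widehat F_k(h_k)$ is at most
\[
\frac C{N^2}\Big\{\sum_{k\le N}v_k^2+\sum_{k>N}v_k^2\omega_k^2(N\lambda_k)^{1/3}\Big\}
\le\frac C{N^2}\Big\{1+N^{1/3}\Big(\sum_{k>N}v_k^3\omega_k^3\Big)^{2/3}\Big\}\le\frac{2C}{N^2}.
\]
Here we used H\"older's inequality, and then $v_k\omega_k^3\le N^{-1/2}$ for $k>N$. Let $N$ be a large constant multiple of $1/\epsilon$. By Markov's inequality, with probability at least $1/2$ the error is at most $\epsilon/2$ and $W\le16N$. For fixed levels, the records determine the estimate, and by Lemma \ref{lem-count} at most $e^{160AN+CN}$ lists have $W\le16N$. Lemma \ref{lem-pack} completes the proof.
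\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-cover}]
It suffices to prove the bound (\ref{eq-cover2}) for the functions $f-f(\mathbf 0)$, with $\X\neq0$. Indeed, $\phi_{d_L}(b_Lt)\le b_Lt\sqrt{d_L}$, and the constants $f(\mathbf 0)$ can be covered on the sample at radius $\epsilon/2$ by $(1+4C_0\sqrt n/\epsilon)^{d_L}$ points. Together these give (\ref{eq-cover}).

\smallskip\noindent\textbf{Step 1: normalization.} Let $\mathbf z_0=\mathbf 0$, $\mathbf z_l=\bPsi_l(\mathbf z_{l-1})$ and $\Lambda_l=\|\X\|\prod_{j\le l}\rho_j$. Replace $\X$ by $\X/\|\X\|$ and each edge by
\[
x\mapsto\Lambda_l^{-1}\{\psi_{l,i,k}(z_{l-1,k}+\Lambda_{l-1}x)-\psi_{l,i,k}(z_{l-1,k})\}.
\]
The new outputs are $\{f(\x_i)-f(\mathbf 0)\}/\Lambda_L$. We may therefore assume that $\|\X\|=1$, $\rho_l=1$, $V_l=b_l$, and that all edges vanish at $0$. The outputs $\X_l=\bPsi_l\circ\cdots\circ\bPsi_1(\X)$ then have norm at most one, so we may also assume $\epsilon=1/t<1$.

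For $l<L$, relabel the nodes of layer $l$ so that $\sum_i\Lip(\psi_{l+1,i,k})$ is nonincreasing in $k$. This does not change $f$. Define $F_{l,k}:\R^n\to\R^{n\times d_{l+1}}$ by $F_{l,k}(h)=(\psi_{l+1,i,k}(h))_i$. If $H$ has columns $h_k$, then $\bPsi_{l+1}(H)=\sum_kF_{l,k}(h_k)$. The two constraints on layer $l+1$ give $\Lip(F_{l,k})\le\min(1,b_{l+1}/k)$. With $\omega_{l,k}=\max\{1,(k/b_{l+1})^{1/6}\}$, it follows that
\begin{equation}\label{eq-columns}
\sum_k\Lip(F_{l,k})^2\omega_{l,k}^2\le\int_0^\infty\min\{1,(b_{l+1}/x)^{5/3}\}\,dx=\tfrac52b_{l+1}.
\end{equation}

\smallskip\noindent\textbf{Step 2: a random forward pass.} Draw independent levels $J_{l,k}$, with weights $w_{l,k}$, for $1\le l<L$ and $k\le d_l$. The same levels are used for all networks. For a given network we construct matrices $H_l$ with columns $h_{l,k}$, lists $\ba_{l-1}$ of vectors in $\R^n$, and numbers $\lambda_{l,k}\ge0$. They depend only on the levels of layers before $l$, and they satisfy
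\begin{equation}\label{eq-inv}
h_{l,k}\in\lambda_{l,k}\cT(\ba_{l-1}).
\end{equation}
To start, let $H_1=\X_1$, let $\ba_0$ list the columns of $\X$, and let $\lambda_{1,i}=\sum_k\Lip(\psi_{1,i,k})$.

Given stage $l$, put $D_{l-1}=\max(1,\|\ba_{l-1}\|)$ and $T_l=\cT(\ba_{l-1})/D_{l-1}$. By Proposition \ref{prop-node}, $T_l$ is $A$-regular with $A=C\log(2n)$. If $l<L$, record each $h_{l,k}\in\lambda_{l,k}D_{l-1}T_l$ with step $\tau_lD_{l-1}\omega_{l,k}$ and level $J_{l,k}$. The constants $\tau_l$ are chosen in Step 3. Let $W_l$ be the cost of these records, and set
\begin{align*}
H_{l+1}&=\sum_k\widehat F_{l,k}(h_{l,k}),\\
\ba_l&=\big(h_{l,k}^{(0)},\ w_{l,k}^{1/3}h_{l,k}^{(J_{l,k}-1)},\ w_{l,k}^{1/3}h_{l,k}^{(J_{l,k})}\big)_{k\le d_l},\\
\lambda_{l+1,i}&=\sum_k(1+2w_{l,k}^{2/3})\Lip(\psi_{l+1,i,k}).
\end{align*}
To check (\ref{eq-inv}) at stage $l+1$, write $\pm w\psi(h)=\widetilde\psi(w^{1/3}h)$ with $\widetilde\psi(x)=\pm w\psi(w^{-1/3}x)$. This function vanishes at $0$ and has Lipschitz constant $w^{2/3}\Lip(\psi)$. Splitting $w$ in this way makes only its finite $2/3$ moment appear. By (\ref{eq-round}), (\ref{eq-level}) and the independence of $J_{l,k}$ from $H_l$,
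\begin{equation}\label{eq-moments}
\E\sum_k\lambda_{l,k}\le Cb_l\quad(l\le L),\qquad\E D_l^2\le1+C\,\E\|H_l\|^2\quad(l<L).
\end{equation}

\smallskip\noindent\textbf{Step 3: error and cost.} Let $e_l=\E\|H_l-\X_l\|^2$, so $e_1=0$. Condition on the levels of layers before $l$. The summands of $H_{l+1}$ are then independent. By Lemma \ref{lem-unbiased} and (\ref{eq-columns}), $H_{l+1}$ has conditional mean $\bPsi_{l+1}(H_l)$ and conditional variance at most $C\tau_l^2D_{l-1}^2b_{l+1}$. Since $\bPsi_{l+1}$ is $1$-Lipschitz, the bias--variance decomposition gives
\begin{equation}\label{eq-rec}
e_{l+1}\le e_l+C\tau_l^2b_{l+1}\E D_{l-1}^2 .
\end{equation}
Lemma \ref{lem-count}, applied conditionally with $\tau=\tau_lD_{l-1}$ and $N=b_{l+1}$, gives
\[
\E W_l\le\frac4{\tau_l}\,\E\sum_k\lambda_{l,k}\le\frac{Cb_l}{\tau_l}.
\]
Put $\alpha_l=b_l^{2/3}b_{l+1}^{1/3}$ and $\alpha=\sum_{l<L}\alpha_l=\kappa_0^{2/3}$. For a small absolute constant $c_*$, choose
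\[
\tau_l=c_*\epsilon\,\alpha^{-1/2}(b_l/b_{l+1})^{1/3},\quad\text{so that}\quad
\tau_l^2b_{l+1}=\frac{c_*^2\epsilon^2\alpha_l}{\alpha},\quad\frac{b_l}{\tau_l}=\frac{\alpha^{1/2}\alpha_l}{c_*\epsilon}.
\]
We have $D_0=1$. If $e_l\le1$, then $\E\|H_l\|^2\le4$, and so $\E D_l^2\le C$ by (\ref{eq-moments}). Induction in (\ref{eq-rec}) now shows that $e_l\le Cc_*^2\epsilon^2\le\epsilon^2/128$ for all $l$. The total cost $W=\sum_{l<L}W_l$ satisfies $\E W\le C\kappa_0t$. By four applications of Markov's inequality, with probability at least $1/2$,
\begin{equation}\label{eq-good}
\|H_L-\X_L\|\le\epsilon/4,\qquad W\le C\kappa_0t,\qquad D_{L-1}\le C,\qquad\sum_k\lambda_{L,k}\le Cb_L .
\end{equation}
When $L=1$ nothing is recorded and (\ref{eq-good}) always holds.

\smallskip\noindent\textbf{Step 4: counting.} Fix all levels and let the network vary. Call the collection of records of layers $1,\dots,L-1$ a transcript. The records of layers before $l$ determine $\ba_{l-1}$, hence $T_l$ and the steps used in layer $l$. We may therefore apply Lemma \ref{lem-count} to layers $L-1,\dots,1$ in turn, and obtain
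\[
\sum_{\text{transcripts}}e^{-10AW}\le\exp\Big(C\sum_{l=2}^Lb_l\Big)\le e^{C(\kappa_0+b_L)}.
\]
The last step uses $\sum_{l<L}b_l\le\sum_{l<L}\alpha_l^{3/2}\le\kappa_0$. So at most $\exp\{CA\kappa_0t+Cb_L\}$ transcripts have $W\le C\kappa_0t$.

Each transcript determines $T_L$. By (\ref{eq-inv}) and Lemma \ref{lem-last}, the matrices $H_L$ that share a transcript and satisfy (\ref{eq-good}) have an $(\epsilon/4)$-cover of size $\exp\{CA\phi_{d_L}(b_Lt)\}$. Let $\mathcal V$ be the union of these covers. It depends only on the levels, and since $b_L\le C\phi_{d_L}(b_Lt)$,
\[
|\mathcal V|\le\exp\big[CA\{\kappa_0t+\phi_{d_L}(b_Lt)\}\big].
\]
For each network, $\X_L$ is within $\epsilon/2$ of $\mathcal V$ on the event (\ref{eq-good}). Lemma \ref{lem-pack} gives (\ref{eq-cover2}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-cover}]
On the support of $Q$ we have $\|f(\x)\|\le r\Lambda+C_0=t\epsilon$, so we may assume $t>1$. Suppose $e^h\ge2$ networks have pairwise $L_2(Q)$ distances greater than $\epsilon$. Draw $m=\lceil64t^2h\rceil$ points from $Q$. For each pair, $\|f(\x)-f'(\x)\|^2$ lies in $[0,4t^2\epsilon^2]$ and has mean greater than $\epsilon^2$. By Chernoff's bound, its sample mean is below $\epsilon^2/2$ with probability at most $e^{-m/(32t^2)}\le e^{-2h}$. So on some sample all pairs are more than $\epsilon\sqrt m/2$ apart. Theorem \ref{thm-cover} at radius $\epsilon\sqrt m/4$ gives $h\le a\log(Ct^2h)$ with $a=C\kappa t$. Since $a\log h\le h/2+a\log(2a)$, we get $h\le C\kappa t\log(e+\kappa t)$. A maximal separated set is a cover.
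\end{proof}

To allow truncation, we prove the risk bounds for slightly more general families. Say that functions $(g_f)_{f\in\cM}$ of $(\x,y)$ have \emph{type} $(M',\beta',r')$ if
\[
0\le g_f\le M',\qquad|g_f-g_{f'}|\le\beta'\|f(\x)-f'(\x)\|,\qquad g_f=0\text{ when }\|\x\|>r'.
\]
Let $K'\ge\kappa\beta'(r'\Lambda+C_0)$, and let $\mathcal V\subset\R^m$ be the set of value vectors of such a family on any $m$ points. Replace the inputs of norm greater than $r'$ by $\mathbf 0$. Theorem \ref{thm-cover} and Corollary \ref{cor-cover}, with centers taken in the class, then give
\begin{equation}\label{eq-losscover}
\log\cN(\mathcal V,\delta\sqrt m)\le\frac{CK'}\delta\min\Big\{\log(2m),\ \log\Big(e+\frac{K'}\delta\Big)\Big\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm-bounded}]
We show that for a family of type $(M',\beta',r')$, with probability at least $1-\eta$,
\begin{equation}\label{eq-sqrt}
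\sqrt{Pg_f}\le\sqrt{P_ng_f}+C\sqrt{\frac{K'\log^4(2n)+M'u}n}\qquad\text{for all }f\in\cM .
\end{equation}
The theorem is the case $g_f=\ell_f$, after discarding a null set.

\smallskip\noindent\textbf{Step 1: sup-norm covers.} Fix $2n$ points, and let $\mathcal V\subset[0,M']^{2n}$ be the set of value vectors. Suppose $\mathcal V$ $\gamma$-shatters $m\ge1$ coordinates. By (F1), at least $e^{m/8}$ of its restrictions to them are pairwise more than $\gamma\sqrt m$ apart. Applying (\ref{eq-losscover}) to these $m$ points gives $m\le CK'\log(2n)/\gamma$. By (F3), with $K=CK'\log^3(2n)$,
\[
\log\cN(\mathcal V,\delta,\|\cdot\|_\infty)\le K/\delta\qquad\text{for }M'/(2n)\le\delta\le M'.
\]

\smallskip\noindent\textbf{Step 2: chaining from below.} Let $\delta_j=2^{-j}M'$ and $j_*=\lceil\log_2n\rceil$. For $v\in\mathcal V$ and $1\le j\le j_*$, let $\pi_jv$ be its approximation in a minimal sup-norm $\delta_j$-cover. Define $v^0=0$ and $v^j=\max(v^{j-1},\pi_jv-\delta_j)$ entrywise. Then $0\le v-v^j\le2\delta_j$. The increment $\xi^j=v^j-v^{j-1}$ has entries in $[0,4\delta_j]$. It takes at most $\exp(\sum_{i\le j}K/\delta_i)\le e^{2K/\delta_j}$ values as $v$ varies.

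Let $\Sigma(v)=\sum_{i\le n}\sigma_i(v_{n+i}-v_i)$, with independent uniform signs $\sigma_i$. We have $\sum_{i\le n}(\xi^j_{n+i}-\xi^j_i)^2\le4\delta_j\|\xi^j\|_1$. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-u}$,
\[
\Sigma(\xi^j)\le\big\{8\delta_j\|\xi^j\|_1(2K/\delta_j+j+u)\big\}^{1/2}\qquad\text{for all }j\le j_*\text{ and }v\in\mathcal V .
\]
The remainder $\xi^*=v-v^{j_*}$ has $\|\xi^*\|_1\le4M'$, so $\Sigma(\xi^*)\le(4M'\|\xi^*\|_1)^{1/2}$. All these pieces are nonnegative, so their $l_1$ norms add up to $\|v\|_1$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq-chain}
\Sigma(v)\le\sqrt{n\Delta\|v\|_1}\quad\text{for all }v\in\mathcal V,\qquad\Delta=\frac{16Kj_*+M'(20+8u)}n .
\end{equation}

\smallskip\noindent\textbf{Step 3: symmetrization.} Let $P_n'$ be the empirical mean of an independent second sample. Swapping the $i$th points of the two samples according to $\sigma_i$ preserves their joint law. So (\ref{eq-chain}) shows that, with probability at least $1-e^{-u}$, all $f$ satisfy $P'_ng_f-P_ng_f\le\{\Delta(P_n'g_f+P_ng_f)\}^{1/2}$. This implies $\sqrt{P_n'g_f}-\sqrt{P_ng_f}\le\sqrt\Delta$.

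For a fixed $f$, the variance of $g_f$ is at most $M'Pg_f$. By Chebyshev's inequality, $\sqrt{P_n'g_f}\ge\sqrt{Pg_f}-\sqrt{2M'/n}$ with probability at least $1/2$. Conditioning on the first sample, we conclude that
\[
\Pr\Big(\exists f:\sqrt{Pg_f}-\sqrt{P_ng_f}>\sqrt\Delta+\sqrt{2M'/n}\Big)\le2e^{-u}=\eta .
\]
This proves (\ref{eq-sqrt}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
For $z\ge1$, let
\[
\Omega_z=\{G\le Mz^{1/s},\ B\le\beta z^{1/s'},\ \|\x\|\le rz^{1/s''}\}.
\]
Markov's inequality gives $\Pr(\Omega_z^c)\le3/z$. Put $g_f=\ell_f\mathbf 1_{\Omega_z}$. By H\"older's inequality and the nonnegativity of the loss,
\begin{equation}\label{eq-trunc}
R(f)\le Pg_f+3Mz^{-\mu},\qquad P_ng_f\le R_n(f).
\end{equation}
The family $(g_f)$ has type $(Mz^{1/s},\beta z^{1/s'},rz^{1/s''})$, and we may take $K'=M\zeta z^\nu$. Note also that $R(f)\le M$ for all $f$.

\smallskip\noindent\textbf{Part (ii).} Choose $z=\min[\{n/(\zeta\log^4(2n))\}^{1/(\mu+\nu)},\,n/u]$, so that $Mz^{-\mu}\le\Delta_n$. If $z<1$, the claim follows from $R(f)\le M$. Otherwise, both $K'\log^4(2n)/n$ and $Mz^{1/s}u/n$ are at most $Mz^{-\mu}$. The claim then follows from (\ref{eq-sqrt}) and (\ref{eq-trunc}).

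\smallskip\noindent\textbf{Part (i).} We may assume $u\le n$ and $\zeta\le n$, since otherwise $R(f)\le M$ suffices. Take $z=n/u$ and $Z=\sup_f(P-P_n)g_f$. We have $Pg_f^2\le M^2z^{\max(2/s-1,0)}$. By (F5) and (\ref{eq-trunc}), with probability at least $1-\eta$,
\begin{equation}\label{eq-conc}
\sup_f\{R(f)-R_n(f)\}\le2\E Z+CM(u/n)^{\min(1/2,\mu)}.
\end{equation}

Let $A_0=\Omega_1$ and $A_j=\Omega_{2^j}\setminus\Omega_{2^{j-1}}$ for $j\ge1$, so $\Pr(A_j)\le6\cdot2^{-j}$. Then $\E Z\le\sum_jE_j$, where $E_j=\E\sup_f(P-P_n)(g_f\mathbf 1_{A_j})$. Dropping the empirical term gives
\begin{equation}\label{eq-shell1}
E_j\le6M2^{-j\mu}.
\end{equation}
For a second bound, symmetrize, and apply (F4) and (\ref{eq-losscover}) to the $n_j$ sample points that lie in $A_j$, with $M'=M2^{j/s}$ and $K'=M\zeta2^{j\nu}$. We have $\E\sqrt{n_j}\le(6n2^{-j})^{1/2}$ and
\[
\int_0^{M'}\sqrt{(K'/\delta)\log(e+K'/\delta)}\,d\delta\le C\sqrt{M'K'\log(e+K'/M')}.
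\]
Hence
\begin{equation}\label{eq-shell2}
E_j\le CM\Big\{\frac\zeta n\,2^{j(\nu-\mu)}\log(e\zeta2^{j\nu})\Big\}^{1/2}.
\end{equation}

If $\theta>1/2$, then $\nu<\mu$, and summing (\ref{eq-shell2}) gives $\E Z\le C_{\mu,\nu}M\mathcal E_n$. If $\theta\le1/2$, let $j_0\ge0$ be the largest integer with $2^{j_0(\mu+\nu)}\le n/\zeta$. There are at most $C_{\mu,\nu}\log(2n)$ indices $j\le j_0$. For each of them, (\ref{eq-shell2}) is at most $CM(\zeta/n)^\theta\sqrt{\log(2n)}$. By (\ref{eq-shell1}), the remaining terms sum to at most $C_{\mu,\nu}M(\zeta/n)^\theta$. So again $\E Z\le C_{\mu,\nu}M\mathcal E_n$, and (\ref{eq-conc}) finishes the proof.
\end{proof}

\begin{remark}\label{rem-multi}
The same argument improves the rate for multivariate bases. Let the inputs be bounded. In place of Assumption \ref{as-net}, suppose only that $\log\cN(\cM(\X),\delta\sqrt m)\le K^2/\delta^2$ for all samples $\X$ of every size $m$. This is the form of Theorem 1 of \citet{zz}. Cut off Dudley's integral at $\delta=K\beta2^{j/s'}/\sqrt{n_j}$, as in Lemma A.5 of \citet{bft}. Then (\ref{eq-shell2}) is replaced by $E_j\le CK\beta2^{j(1/s'-1/2)}\log(2n)/\sqrt n$. For $s'>2$ these terms are summable, and (\ref{eq-conc}) gives
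\[
R(f)\le R_n(f)+C_{s'}\frac{K\beta\log(2n)}{\sqrt n}+CM\Big(\frac un\Big)^{\min(1/2,\mu)}.
\]
\end{remark}

\begin{proof}[Proof of Corollary \ref{cor-excess}]
Let $M'=M(2n/\eta)^{1/s}$. With probability at least $1-\eta/2$, $G\le M'$ at every sample point. Bernstein's inequality for $\min(\ell_{f^*},M')$ then gives $\sqrt{R_n(f^*)}\le\sqrt{R(f^*)}+\sqrt{M'u/n}$ with probability at least $1-\eta$. Combine this with Theorem \ref{thm-main}(ii) and square. For $s\ge2$, Chebyshev's inequality gives $R_n(f^*)\le R(f^*)+M(n\eta)^{-1/2}$ with probability at least $1-\eta$. Combine this with Theorem \ref{thm-main}(i) and $u\le2/\eta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-log}]
Generate $\x$ as follows. Choose $j\in\{1,\dots,J\}$ uniformly, then a uniform set of $4^j$ coordinates. Put independent uniform values $\pm2^{-j}$ on that set and zeros elsewhere. Then $\|\x\|=1$. For $\sigma\in\{\pm1\}^{d\times J}$, let $\psi_k$ be the odd piecewise linear interpolant of $\psi_k(2^{-j})=\sigma_{kj}2^{-j}/(3d)$, constant beyond $1/2$. Its Lipschitz constant is at most $1/d$. So $f_\sigma(\x)=\sum_k\psi_k(x_k)$, followed by identity layers, belongs to $\cM$. Cross terms vanish by sign symmetry, and therefore
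\[
\|f_\sigma-f_{\sigma'}\|_{L_2(Q)}^2=\sum_{k,j}\frac{4^j}{Jd}\cdot\frac{4^{-j}(\sigma_{kj}-\sigma'_{kj})^2}{9d^2}.
\]
This exceeds $1/(3d)^2$ when $\sigma$ and $\sigma'$ differ in more than $dJ/4$ entries. Now apply (F1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lower}]
Let $w=\lfloor b/5\rfloor$. Let $q$ be the power of two with $L/2<q\le L$, and let $(U_{pl})$ be a $q\times q$ Hadamard matrix. Put
\[
d=\lceil q\sqrt w\rceil\le w,\quad k=\lfloor w/8\rfloor,\quad g_*=\max\Big\{q^2,\Big\lceil\frac N{kdq}\Big\rceil\Big\},\quad\xi=\frac1{10g_*}.
\]
Since $kdq\asymp q^2w^{3/2}$ and $N\ge q^4w^{3/2}$, we have $N\le kdqg_*\le CN$. A \emph{site} is a triple $\pi=(j,g,p)$ of positive integers with $j\le d$, $g\le g_*$ and $p\le q$. Its input is
\[
\x_\pi=\Big((4g+U_{p1})\xi\,\mathbf e_j,\ \frac p{2q}\mathbf e_j\Big)\in\R^{2d},\qquad\|\x_\pi\|\le1 .
\]

\smallskip\noindent\textbf{Step 1: storing a sign vector at each site.} Given vectors $\chi_\pi\in\{\pm1\}^w$, set $\vartheta_{l,j,g}=q^{-1/2}\sum_pU_{pl}\chi_{j,g,p}$. Let $\varphi$ be the odd function equal to $\max\{0,\xi-|x-\xi|\}$ for $x\ge0$. For a number $a>0$ and $l\le q$, define
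\[
F_l(\mathbf s)=a\sum_{j,g}\vartheta_{l,j,g}\,\varphi(s_j-4g\xi),\qquad\mathbf s\in\R^d .
\]
For $l<q$, let $\varphi_l$ be the piecewise linear interpolant of $\varphi_l(0)=0$ and $\varphi_l(p/(2q))=\xi(U_{p,l+1}-U_{pl})$, constant outside $[0,1/2]$. Let $\varphi_q=0$. Then $\Lip(\varphi_l)\le4q\xi\le1/q$. Consider the layers
\[
(\mathbf s,\mathbf z,\mathbf v)\mapsto(\mathbf s+\varphi_l(\mathbf z),\ \mathbf z,\ \mathbf v+F_l(\mathbf s)),\qquad1\le l\le q,
\]
where the first layer has no input $\mathbf v$ (it is set to $\mathbf 0$) and the last outputs only $\mathbf v$. They have the form (\ref{eq-layer}) and fix the origin. On the input $\x_\pi$, layer $l$ receives $\mathbf s=(4g+U_{pl})\xi\mathbf e_j$. The final output is therefore
\[
a\xi\sum_lU_{pl}\vartheta_{l,j,g}=a\xi\sqrt q\,\chi_\pi .
\]

\smallskip\noindent\textbf{Step 2: the norm constraints.} Call $(\chi_\pi)$ \emph{good} if two conditions hold. First, all entries of all $\vartheta_{l,j,g}$ are at most $C_*\sqrt{\log N}$ in absolute value. Second, all matrices $[\vartheta_{l,1,g_1},\dots,\vartheta_{l,d,g_d}]$ have operator norm at most $C_*\sqrt{w\log N}$. For uniformly random $(\chi_\pi)$, each such matrix has independent centered $1$-sub-Gaussian entries. There are at most $CN$ entries in total, and $qg_*^d\le(CN)^{w+1}$ matrices. By (F6) and a union bound, $(\chi_\pi)$ is good with probability at least $1/2$ if $C_*$ is a large absolute constant.

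Take a good array and $a=1/(C_*d\sqrt{\log N})$. The translates of $\varphi$ have supports with disjoint interiors. So each edge of $F_l$ is $(1/d)$-Lipschitz. Also, the Jacobian of the piecewise affine map $F_l$ is $a$ times one of the above matrices, with columns multiplied by $0$ or $\pm1$. Hence $\Lip(F_l)\le\sqrt w/d\le1/q$. Each layer is thus $(1+1/q)$-Lipschitz, and the Lipschitz constants of its edges sum to at most $(2d+w)+d+w\le b$.

Rescale the layers to be $1$-Lipschitz, as in Step 1 of the proof of Theorem \ref{thm-cover} but with $\Lambda_l=(1+1/q)^l$. This divides the output by $(1+1/q)^q\le e$. Append $L-q$ identity layers. We obtain $f\in\cM$ with $f(\x_\pi)=\lambda\chi_\pi$ for all $\pi$, where $\lambda=a\xi\sqrt q(1+1/q)^{-q}$. Since $dg_*\le CN/(qw)$, a small enough constant in the definition of $\gamma$ ensures that
\[
\lambda\sqrt w\ge\frac{c\,(qw)^{3/2}}{N\sqrt{\log N}}\ge\gamma .
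\]

\smallskip\noindent\textbf{Step 3: encoding $N$ bits.} By (F1), there is a map $\mathrm{Enc}:\{\pm1\}^k\to\{\pm1\}^w$ whose values are pairwise more than $\sqrt w$ apart. Choose $N$ of the pairs $(\pi,i)$ with $i\le k$, and call them \emph{cells}. A \emph{message} $\mathbf m$ assigns a sign to each cell. Filling the other pairs with $+1$ gives vectors $\mathbf m_\pi\in\{\pm1\}^k$. Draw independent uniform masks $\mathbf o_\pi\in\{\pm1\}^w$, and let $\chi_\pi=\mathbf o_\pi\odot\mathrm{Enc}(\mathbf m_\pi)$, an entrywise product. Each fixed message gives a good array with probability at least $1/2$. In that case we call the message realizable and denote its network by $f_{\mathbf m}$.

Let $Q$ be the law of $\x_\pi$ for a uniform cell $(\pi,i)$. For some masks, at least half of all messages are realizable. By (F1), at least $e^{N/8}/2$ of these differ pairwise on more than $N/4$ cells. Their networks are more than $\gamma/2$ apart in $L_2(Q)$. This proves the entropy bound.

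\smallskip\noindent\textbf{Step 4: the risk.} A label is a triple $y=(\pi,i,\sigma)$, consisting of the cell and a sign. Define
\[
\cL(\mathbf v,y)=\min\Big\{\gamma,\ \min_{\mathbf m'\in\{\pm1\}^k:\,m'_i=\sigma}\|\mathbf v-\lambda\,\mathbf o_\pi\odot\mathrm{Enc}(\mathbf m')\|\Big\}.
\]
This loss is $1$-Lipschitz, and $\cL(f_{\mathbf m}(\x_\pi),y)=\gamma\mathbf 1\{m_{\pi,i}\ne\sigma\}$. The sample is drawn independently of the masks. So a message chosen from the sample is realizable with conditional probability at least $1/2$. It suffices to bound probabilities jointly over the sample and the masks, and then to fix the best masks.

For (i), let $\sigma=+1$ always. Choose the message equal to $+1$ on the observed cells and $-1$ elsewhere. If it is realizable, then $R_n(f_{\mathbf m})=0$ and $R(f_{\mathbf m})\ge\gamma/2$.

For (ii), let $\sigma$ be uniform and independent of the cell, so that $R(f_{\mathbf m})=\gamma/2$ for every realizable message. Let $Y_{\pi,i}$ be the sum of the signs observed in a cell, and let $Y=\sum|Y_{\pi,i}|$. The majority-vote message, if realizable, has $R-R_n=\gamma Y/(2n)$. We have $\E Y_{\pi,i}^2=n/N$ and $\E Y_{\pi,i}^4\le4(n/N)^2$. H\"older's inequality gives $\E|Y_{\pi,i}|\ge\frac12\sqrt{n/N}$. Thus $\E Y\ge\frac12\sqrt{nN}$, while $\E Y^2\le nN$. By the Paley--Zygmund inequality, $Y\ge\frac14\sqrt{nN}$ with probability at least $1/16$. This proves (ii).
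\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-tail}]
Let $y\in\{0,1\}$ with $\Pr(y=1)=p$. Suppose first that $\mu+\nu\le1$, so that $\mu\le\theta$. Take $p=1/n$, $x=0$ and $\cL(v,y)=yp^{-1/s}$. Every $f$ has risk $n^{-\mu}$, and all observed labels vanish with probability $(1-1/n)^n\ge1/4$.

Otherwise $\theta<\mu$. Take $p=n^{-1/(\mu+\nu)}\ge1/n$ and
\[
x=yp^{-1/s''}U,\qquad\cL(v,y)=y\min(p^{-1/s'}|v|,\,p^{-1/s}),
\]
where $U$ is uniform on $[0,1]$ and independent of $y$. Assumption \ref{as-loss} holds with $M=\beta=r=1$. With probability at least $1/2$, at most $2np$ labels equal one. The set consisting of $0$ and the observed inputs then has at most $3np$ points. Let $f\in\cM$ be the distance to this set. We have $R_n(f)=0$, and $f\ge p^{-1/s''}/(12np)$ on at least half of $[0,p^{-1/s''}]$. Therefore $R(f)\ge\min(p^{-\nu}/n,\,p^\mu)/24=n^{-\theta}/24$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-multi}]
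Let $p\in[2n,4n)$ be a power of two, and let $U$ be a $p\times p$ Hadamard matrix. Take $\x$ uniform on $\mathbf e_1,\dots,\mathbf e_p$ and $y=0$. The values $g_k(\mathbf 0)=0$ and $g_k(\mathbf e_j)=U_{kj}/\sqrt2$ define a $1$-Lipschitz function on a finite set, which extends to $\R^p$ with the same constant. Let $v\in\{0,1\}^p$ indicate the unobserved inputs, and put $w=p^{-3/2}Uv$. Then $\|w\|_1\le\sqrt p\,\|w\|\le1$ and $f(\mathbf e_j)=v_j/\sqrt{2p}$. Hence $R_n(f)=0$ and $R(f)\ge1/(2\sqrt{2p})\ge1/(6\sqrt n)$.
\end{proof}

\end{document}
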